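# Interaction Screening under an Unknown Link

Claude

*Autonomous unpublished manuscript*

**Abstract**

In ultra-high dimensional linear models, hierarchy makes interaction screening feasible: one finds the main effects and follows them, at a cost linear in the number $p$ of predictors. For binary, count or transformed responses, the hierarchy holds on a latent scale, and the link can erase the effects that guide the search. We determine which hierarchies survive an unknown increasing link. For sign-symmetric designs, the terms that stay correlated with the response always span the model over the field with two elements, and for two-level designs nothing more can be guaranteed. This yields, for every interaction structure of every order, the exact exponent of $p$ in the statistical query cost of screening under the two-level design. The exponent is attained at the optimal sample size. A pairwise model has linear cost exactly when each component of its interaction graph contains a main effect. A strongly hereditary model of order $d$ can cost $p^{d-1}$, even in logistic regression. For normal designs with unknown covariance, we give a linear-time forward procedure that has the sure screening property under strong or weak heredity, without knowledge of the link.

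**Keywords:** Forward selection; Heredity condition; Logistic regression; Statistical queries; Sure screening

## 1 Introduction

A search through all interactions of order $d$ among $p$ predictors examines about $p^d$ terms. Heredity conditions offer a way around this cost. Hao & Zhang (2014) proved that forward selection under strong heredity retains all important terms of a quadratic regression, in time linear in $p$. Their two-stage argument rests on the orthogonality of linear and quadratic terms under a normal design. They named generalized linear models and higher-order interactions as the next problems.

Both problems are contained in the model

$$E(Y\mid X)=h\{f(X)\},\tag{1.1}$$

where $f$ is a sparse polynomial and $h$ is increasing and possibly unknown. Orthogonality no longer helps here, because $h$ mixes the terms of $f$. For example, take independent standard normal predictors and a Poisson response with log mean

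$$X_1-\gamma X_2+\gamma X_1X_2,\qquad 0<\gamma<1/2 .$$

Strong heredity holds. Yet completing the square gives $E(YX_2)=0$, so least squares on main effects assigns $X_2$ the population coefficient zero.

It is classical that interactions depend on the scale of the response (Cox, 1984). For linear $f$ and a normal design, the link only rescales the coefficients (Brillinger, 1982; Li & Duan, 1989). For models with interactions, fast methods have relied on assumptions beyond hierarchy.

- Fan et al. (2016) screen with the squared response, which is constant for a response coded $\pm1$.
- Li & Liu (2019) prove screening consistency for quadratic logistic regression by assuming that the predictors are stepwise detectable.
- Shanmugam et al. (2017) show that marginal correlations succeed outside a null set of coefficients.
- Abbe et al. (2023) and Joshi et al. (2024) express the cost of learning a given regression function through a *leap* parameter. In (1.1), this parameter depends on the expansion of $h(f)$, whereas heredity concerns $f$.

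We ask what the structure of $f$ alone guarantees, and obtain three answers.

First, for two-level designs, we identify exactly which sets of terms a link can hide. This gives a combinatorial formula $\ell^*$ for the worst-case exponent of $p$. An algorithm attains it with $n\asymp\beta_{\min}^{-2}\log p$ observations, and no statistical query method has a smaller exponent.

Second, the formula separates pairwise models from higher-order ones. A pairwise model has $\ell^*=1$ exactly when every active variable is connected to a main effect. Every strongly hereditary model of order $d\ge2$ has $\ell^*\ge d-1$.

Third, the pairwise result extends to correlated normal designs with unknown covariance. Under strong heredity, the required sample size is much smaller than that of Hao & Zhang (2014), although the link is unknown.

The main tool is a reflection inequality, which replaces orthogonality. Its monotonicity step is the one behind Chow's theorem on threshold functions (Chow, 1961; Bruck, 1990) and the Isotron (Kalai & Sastry, 2009). Following second-order moments outward from a first-order direction is also the idea of the iterative Hessian transformation of Cook & Li (2002).

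Section 2 describes the setting and the procedures. Section 3 states the main results. Section 4 treats normal designs beyond heredity, and Section 5 discusses limitations. Proofs are in the Appendices.

## 2 Methodology

### 2.1 Model Setup and Notations

We observe $n$ independent copies of $(X,Y)$ from (1.1). A *term* is a nonempty set $\alpha\subset\{1,\dots,p\}$, and $X^\alpha=\prod_{j\in\alpha}X_j$. Write

$$f(X)=\sum_{\alpha\in\mathcal T}\beta_\alpha(X^\alpha-EX^\alpha),\qquad \beta_{\min}=\min_{\alpha\in\mathcal T}|\beta_\alpha|>0 .$$

The intercept is absorbed into $h$. Let $d$ be the largest order of a term in $\mathcal T$, let $V$ be the set of variables appearing in $\mathcal T$, and let $s=|V|$. Sure screening means finding a small set that contains $V$. The products formed within that set then contain $\mathcal T$.

The *sum* of two terms is their symmetric difference, which is the generalized interaction of factorial design. A subfamily $\mathcal B\subset\mathcal T$ *spans* $\mathcal T$ if every term of $\mathcal T$ is a sum of members of $\mathcal B$. A minimal spanning subfamily is a *basis*. Define

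$$\operatorname{leap}(\mathcal B)=\max_{S\subsetneq V}\ \min\{|\alpha\setminus S|:\alpha\in\mathcal B,\ \alpha\not\subset S\},\qquad 
\ell^*(\mathcal T)=\max_{\text{bases }\mathcal B}\operatorname{leap}(\mathcal B).\tag{2.1}$$

The leap, due to Abbe et al. (2023), is the number of new variables that a search through $\mathcal B$ may have to guess at once.

### 2.2 New Methods

The first procedure is intended for sign-symmetric designs. Let $\hat\mu_\alpha$ be the median of the block averages of $Y_iX_i^\alpha$, over $\lceil Cd\log p\rceil$ blocks of equal size.

**Product Search (PS), with width $\ell$ and threshold $\lambda$**

*Step 1.* Set $S=\emptyset$.

*Step 2.* Examine the terms with $|\alpha|\le d$ and $1\le|\alpha\setminus S|\le\ell$. Add to $S$ the variables of every such term with $|\hat\mu_\alpha|\ge\lambda$.

*Step 3.* Repeat Step 2 until $S$ stops changing.

The second procedure is intended for correlated normal designs. Let $\mathbf X_a$ be the $a$th column of the design. Let $\Pi_S$ be the projection onto the constant vector and the columns in $S$, and let $\|v\|_n^2=n^{-1}\sum_iv_i^2$. The score

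$$\hat D_a(S)=\big\|\Pi_S\operatorname{diag}(Y_1,\dots,Y_n)(I-\Pi_S)\mathbf X_a\big\|_n\tag{2.2}$$

measures jointly the main effect of $X_a$ and its interactions with the selected variables.

**Reflection Forward Selection (RFS), with threshold $\lambda$**

*Step 1.* Set $S=\emptyset$.

*Step 2.* Find $a\notin S$ maximizing $\hat D_a(S)$.

*Step 3.* If $\hat D_a(S)\ge\lambda$, add $a$ to $S$ and return to Step 2. Otherwise stop.

Neither procedure estimates $h$.

### 2.3 Computational Complexity

PS need not evaluate any product twice. As long as $S\subset V$, its cost for fixed $d$ is $O(ns^{d-\ell}p^\ell)$. This is $O(nsp)$ when $d=2$ and $\ell=1$.

The matrix multiplying $\mathbf X_a$ in (2.2) has rank at most $|S|+1$ and does not depend on $a$. Thus $m$ steps of RFS take $O(nm^2p)$ operations and $O(np)$ memory.

## 3 Theoretical Results

Fix $\tau,\kappa\in(0,1]$. We use one of the two design conditions below, together with the link condition.

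**(C1) Sign symmetry.** The law of $X$ is unchanged when any coordinates change sign. For $|\alpha|\le d$, we have $E(X^\alpha)^2\ge\tau$ and $E(X^\alpha)^4\le1/\tau$.

**(C2) Normality.** $X\sim N(0,\Sigma)$, where $\Sigma$ is unknown, has unit diagonal, and has eigenvalues in $[\tau,\Lambda]$. Here $d=2$, and $\mathcal T$ may also contain squares $X_j^2$.

**(C3) Link.** $|Y|\le1$, $\operatorname{Var}f(X)\le1$, and $h$ is nondecreasing. With $K=3^{d+1}\tau^{-3/2}$,

$$h(u)-h(v)\ge\kappa(u-v)\qquad\text{for }-K\le v\le u\le K .$$

**Remark 3.1.** Condition (C1) includes independent normal predictors and the *two-level design*, in which $X$ is uniform on $\{-1,1\}^p$. Condition (C3) includes logistic and probit regression with a bounded intercept. It also includes normal and Poisson regression after $Y$ is replaced by $\tanh Y$. Beyond boundedness, only the conditional mean of $Y$ is restricted.

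We consider three structural conditions. For $d=2$, each implies the next.

**(H1) Strong heredity.** Every nonempty subset of a term in $\mathcal T$ belongs to $\mathcal T$. A square requires its main effect.

**(H2) Weak heredity** ($d=2$). Every order-2 term involves a variable that has a main effect.

**(H3) Rootedness** ($d=2$). Every active variable has a main effect, or is joined by a path of interactions to a variable that has one.

Constants $C,c$ may depend on $d$ and $\tau$. In lower bounds they may also depend on $\mathcal T$. They never depend on $n$ or $p$.

### 3.1 Terms That Survive a Link

**Theorem 1 (surviving terms).**

(i) *Under (C1) and (C3), the terms $\alpha\in\mathcal T$ with*

$$E(YX^\alpha)/\beta_\alpha\ge\kappa\tau/2$$

*span $\mathcal T$.*

(ii) *Take the two-level design, any $\mathcal T$, and any spanning subfamily $\mathcal B$. There are nonzero coefficients on $\mathcal T$, a link satisfying (C3) with $\kappa=1/(3K)$, and a response $Y=\pm1$, such that*

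$$E(Y\mid X)=\sum_{\alpha\in\mathcal B}c_\alpha X^\alpha .$$

*The $c_\alpha$ are nonzero and can be taken arbitrarily small.*

Thus some basis always keeps its signs and a fixed fraction of its strength. Which basis survives depends on the coefficients and the link, and every basis can be the only survivor.

### 3.2 The Exact Cost of Screening

For lower bounds we use the statistical query model of Kearns (1998). A procedure adaptively chooses functions $\phi$ with $|\phi|\le1$, and receives each $E\phi(X,Y)$ up to an error $\delta$. One thinks of $\delta$ as $n^{-1/2}$. The procedure may know the whole model except the positions of the active variables.

**Theorem 2 (exact exponent).**

(i) *Assume (C1) and (C3). Let $\lambda\le\kappa\tau\beta_{\min}/4$ and $n\ge C\lambda^{-2}\log p$. With probability at least $1-1/p$, PS with width $\ell^*=\ell^*(\mathcal T)$ returns exactly $V$, in $O(ns^{d-\ell^*}p^{\ell^*})$ operations.*

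(ii) *For every $\mathcal T$, there is a model with the two-level design, a binary response and a link satisfying (C3), with the following property for $p\ge3s$. If a procedure makes $q$ queries and returns at most $m$ variables, then for some positions of the active variables and some valid answers,*

$$P(\text{the output contains }V)\le\frac{Cq}{\delta^2p^{\ell^*}}+\frac m{p-s}.\tag{3.1}$$

**Remark 3.2.** The sample size in (i) is optimal over the model class. If $Y=\pm1$ and $E(Y\mid X)=\tanh(\beta X_j)$, each observation has Kullback–Leibler divergence at most $\beta^2$ from the null model. By Fano's inequality, retaining the unknown $j$ in a list of size $\sqrt p$ requires $n\ge c\beta^{-2}\log p$. This holds for both two-level and normal designs.

**Corollary 1 (classification).**

(a) *A pairwise model has $\ell^*=1$ if it satisfies (H3), and $\ell^*=2$ otherwise.*

(b) *Under (H1) with $d\ge2$, we have $d-1\le\ell^*\le d$. If $d$ is even, then $\ell^*=d-1$. If $d$ is odd and $\mathcal T$ contains all $d$-subsets of some $d+1$ variables, then $\ell^*=d$.*

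With the identity link, (H1) gives linear cost at every order. With an unknown link, it does so only up to order two.

Completing a hierarchy can even increase the cost. The model with terms $X_1$, $X_1X_2$, $X_1X_2X_3$ is its own only basis, and has $\ell^*=1$. Once the four missing lower-order terms are added, $X_1X_3$, $X_2X_3$, $X_1X_2X_3$ form a basis, and $\ell^*=2$.

These failures already occur with the most common link.

**Proposition 1 (logistic regression).** *Take the two-level design. Let $\mathcal T$ consist of all nonempty subsets of $\{1,\dots,d\}$, and let $\mathcal B$ be any basis. For $0<\epsilon\le1/(8d)$, the model*

$$P(Y=1\mid X)=\tfrac14+\epsilon\sum_{\alpha\in\mathcal B}X^\alpha$$

*is a logistic regression in which every term of $\mathcal T$ has a nonzero coefficient. Consequently, for $d\ge2$, the bound (3.1) holds with exponent $d-1$ for a strongly hereditary logistic model of order $d$.*

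The next result concerns arbitrary algorithms. In the *$\ell$-parity problem*, an observation consists of independent uniform signs $\xi_{rj}$, for $r\le\ell$ and $j\le p$, and a sign $\eta$ with

$$E(\eta\mid\xi)=\rho\prod_{r=1}^\ell\xi_{r,a_r}.$$

Here $\rho\in(0,1)$ is fixed, and the indices $a_r$ must be found. For $\ell=2$ this is the light bulb problem. Fast matrix multiplication solves it in subquadratic time (Valiant, 2015; Karppa et al., 2018), but we know of no $p^{1+o(1)}$ algorithm.

**Theorem 3 (reduction).** *Let $\mathcal T$ be pairwise and not rooted, with $\ell=2$, or let it satisfy (H1) with $d\ge3$, with $\ell=\lceil d/2\rceil$.*

*Each $\ell$-parity observation can be converted, in time $O(p)$, into an observation from a two-level model that has structure $\mathcal T$, has $O(p)$ predictors, and satisfies (C3). Any $m$ variables containing $V$ yield at most $m^\ell$ candidates, one of which is $(a_1,\dots,a_\ell)$. For the structures of Proposition 1, the link can be taken logistic.*

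In particular, screening a strongly hereditary logistic model with three active variables down to $p^{o(1)}$ predictors, in time $p^{1+o(1)}$, would solve the light bulb problem in nearly linear time.

### 3.3 Screening Consistency under Correlated Normal Designs

Let $s_0$ be the number of active variables without a main effect. Under (H1), $s_0=0$.

**Theorem 4 (link-free sure screening).** *Assume (C2), (C3) and (H2). Suppose that*

$$\lambda\le\frac{\kappa\tau^{3/2}\beta_{\min}}{6\sqrt{1+s_0}},\qquad 
n\ge\frac C{\lambda^2}\Big\{\log p+\frac1{\lambda^2}\log\frac{2\Lambda}\lambda\Big\}.$$

*With probability at least $1-1/p$, RFS stops after selecting at most $16/\lambda^2$ variables, and these include $V$.*

**Remark 3.3.** Under (H1) with bounded $\Lambda$, it suffices that

$$n\gtrsim\beta_{\min}^{-2}\log p+\beta_{\min}^{-4}\log(2+1/\beta_{\min}).$$

By Remark 3.2, this is optimal whenever the first term dominates.

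For comparison, let $\log p=O(n^\xi)$, $|\mathcal T|=O(n^{\xi_0})$ and $\beta_{\min}\gtrsim n^{-\xi_{\min}}$. Theorem 4 requires $\max(\xi,2\xi_{\min})+2\xi_{\min}<1$. For the identity link, Hao & Zhang (2014, Theorem 1) require $\xi+6\xi_0+12\xi_{\min}<1$ and $\xi<1/2$.

Since $\Lambda\le p$ enters only through its logarithm, compound symmetry and factor designs are also covered.

## 4 Extensions beyond Heredity

Correlation can cancel the interactions that connect the selected variables to the missing ones, so (H3) alone does not guarantee the success of RFS. Such a cancellation, however, forces a missing variable to be correlated with the selected set. The following procedure uses this fact.

**RFS with Expansion.** Start from $S=\emptyset$ and repeat two stages $s$ times.

*Stage 1.* Continue RFS from $S$ until it stops.

*Stage 2.* Add simultaneously every $b$ with $\|\Pi_S\mathbf X_b\|_n\ge\lambda$.

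An upper bound on $s$ may be used in place of $s$ throughout.

**Theorem 5 (rootedness under normality).**

(i) *Assume (C2), (C3) and (H3). Put*

$$\lambda=\frac{\kappa\tau^{3/2}\beta_{\min}}{12\sqrt s},\qquad m=s\,(1+16\Lambda/\lambda^2)^{s+1}.$$

*If $n\ge C\lambda^{-2}m\log p$, then with probability at least $1-1/p$ the procedure returns at most $m$ variables, including $V$, in $O(nm^2p)$ operations.*

(ii) *Suppose that some component of the interaction graph has neither a main effect nor a square. For every sufficiently small $\beta$, there is a binary model with $\Sigma=I$, all coefficients equal to $\beta$, and a link satisfying (C3), for which (3.1) holds with exponent $2$ whenever $\delta\ge Ce^{-c/\beta}$.*

To read this as a dichotomy, fix $\tau,\Lambda,\kappa$ and a structure without squares, and take $\beta_{\min}=1/\log p$. A rooted structure is screened with polylogarithmic $n$ and nearly linear cost. Any other structure needs $p^{2-o(1)}$ queries of accuracy $p^{-o(1)}$.

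## 5 Discussion

Under an unknown link, a search can rely on some basis of the model, but it cannot choose the basis. For a rooted pairwise model, every basis is a spanning tree, with main effects viewed as edges to a common root. Such a tree can be explored one variable at a time. A strongly hereditary model of higher order always has a basis that cannot be explored in this way.

Some symmetry of the design is necessary. Let the predictors be independent, standardized and two-valued, with $EX_j^3\ne0$, and let $P(Y=1\mid X)=1/4+\epsilon X_1X_2$. Writing $L$ for the logit function, both main effects on the logit scale equal $\tfrac12L''(1/4)\epsilon^2EX_1^3+O(\epsilon^3)$. So (H1) holds for small $\epsilon$, while Lemma 4 gives a quadratic lower bound. Heredity alone therefore does not justify hierarchical screening for skewed binary markers.

Several questions remain open. The exponent $\ell^*$ is proved exact for two-level designs and statistical queries, while the evidence for unrestricted algorithms is conditional. We do not know whether the second term in the sample size of Theorem 4 is needed. Nor do we know whether the exponential dependence on $s$ in Theorem 5(i) can be removed.

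## Appendix A. A Reflection Inequality

Write $\|g\|^2=Eg^2$. We use hypercontractivity: a polynomial $g$ of degree $d$ in uniform signs or in normal variables satisfies $Eg^4\le9^d\|g\|^4$ (O'Donnell, 2014, Chapters 9 and 11).

Under (C1), let $g=\sum_{|\alpha|\le d}c_\alpha X^\alpha$. Distinct products are orthogonal, so $\|g\|^2\ge\tau\sum c_\alpha^2$. Condition on $|X_1|,\dots,|X_p|$, apply hypercontractivity to the signs, and then use Minkowski's inequality. This gives $Eg^4\le9^d\tau^{-1}(\sum c_\alpha^2)^2$. Under either design condition, therefore,

$$Eg^4\le(K^2/9)\|g\|^4.\tag{A.1}$$

**Lemma 1.** *Assume (C3). Let $R$ be a change of signs under (C1), or a linear involution preserving the law of $X$ under (C2). Put $g(X)=\{f(X)-f(RX)\}/2$. Then*

$$E(Yg)\ge\frac\kappa2\|g\|^2 .$$

**Proof.** Write $\tilde f=f(RX)$. Since $g(RX)=-g(X)$,

$$2E(Yg)=E[\{h(f)-h(\tilde f)\}g].$$

The integrand is nonnegative, because $h$ is nondecreasing and $2g=f-\tilde f$. It is at least $2\kappa g^2$ on the event $G=\{|f|\le K,\ |\tilde f|\le K\}$.

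Chebyshev's inequality gives $P(G^c)\le2/K^2$. By Cauchy–Schwarz and (A.1),

$$E(g^21_{G^c})\le(\sqrt2/3)\|g\|^2\le\|g\|^2/2 .$$

The result follows. ∎

For the rest of this appendix assume (C2) and (C3). Write $f=\sum_j\beta_jX_j+X^\top AX+\text{const}$, with $A$ symmetric. For a set $S$, define

$$M=E(X\mid X_S),\qquad U=X-M,\qquad w_a=\beta_a+2(AM)_a ,$$

$$D_a(S)=\sup\{E(YU_aw):\ w\text{ affine in }X_S,\ \|w\|\le1\}.$$

The vector $U$ is independent of $X_S$. The covariance of $U_{S^c}$ is a Schur complement of $\Sigma$, so its eigenvalues lie in $[\tau,\Lambda]$.

**Lemma 2.**

(a) *With $W=V\setminus S$,*

$$\sum_{a\in W}D_a(S)^2\ge(\kappa\tau/2)^2\sum_{a\in W}\|w_a\|^2 .$$

(b) $\sum_{a\notin S}D_a(S)^2\le\Lambda$.

(c) *If $S_i=S_{i-1}\cup\{a_i\}$ with $a_i\notin S_{i-1}$, then $\sum_iD_{a_i}(S_{i-1})^2\le1$.*

**Proof.** (a) The map $RX=M-U$ is a linear involution that preserves the law of $X$. For this map, $g=\sum_{a\in W}U_aw_a$. By independence, $\|g\|^2\ge\tau\sum_W\|w_a\|^2$. Lemma 1 gives

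$$\frac{\kappa\tau}2\sum_W\|w_a\|^2\le E(Yg)\le\sum_WD_a(S)\|w_a\|.$$

Now apply Cauchy–Schwarz.

(b) Let $v_a$ attain the supremum defining $D_a=D_a(S)$, and put $g=\sum_{a\notin S}D_aU_av_a$. Then

$$\sum D_a^2=E(Yg)\le\|g\|\le\Big(\Lambda\sum D_a^2\Big)^{1/2}.$$

(c) Consider the maximizing functions $U_{a_i}v_{a_i}$ at successive steps. Each has norm at most one. They are orthogonal, because the $i$th has mean zero given $X_{S_{i-1}}$, which determines all the earlier ones. Apply Bessel's inequality and $EY^2\le1$. ∎

## Appendix B. Sampling Errors and Query Bounds

**Lemma 3.** *Assume (C2) and $|Y|\le1$. Fix $S$, $a\notin S$, $\lambda\le1$ and $t\ge1$. If $n\ge C\lambda^{-2}(|S|+t)$, then with probability at least $1-e^{-t}$,*

$$\tfrac12D_a(S)-\tfrac\lambda2\le\hat D_a(S)\le2D_a(S)+\tfrac\lambda2.\tag{B.1}$$

*On the same event, (B.1) also holds with $\|M_a\|$ and $\|\Pi_S\mathbf X_a\|_n$ in place of $D_a(S)$ and $\hat D_a(S)$.*

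**Proof.** Put $Z=(1,\Sigma_{SS}^{-1/2}X_S)$ and $v=E(YU_aZ)$, so that $D_a(S)=|v|$. Let $\hat G$ and $\hat v$ be the sample averages of $ZZ^\top$ and $YU_aZ$. Let $\mathbf U_a$ and $\mathbf M_a$ be the sample vectors of $U_a$ and $M_a$.

For each unit vector $u$, the variables $(u^\top Z)^2$ and $YU_au^\top Z$ have subexponential norms bounded by a universal constant. We can therefore apply Bernstein's inequality on a $1/4$-net of at most $9^{|S|+1}$ unit vectors (Vershynin, 2012, Lemma 5.2 and Proposition 5.16). Moreover, $n\|\Pi_S\mathbf U_a\|_n^2$ is stochastically at most $\chi^2_{|S|+1}$. With the stated probability,

$$\tfrac14I\preceq\hat G\preceq4I,\qquad|\hat v-v|\le\lambda/8,\qquad\|\Pi_S\mathbf U_a\|_n\le\lambda/4 .$$

Now $(I-\Pi_S)\mathbf X_a=\mathbf U_a-\Pi_S\mathbf U_a$, and $|Y_i|\le1$. Hence $\hat D_a(S)$ is within $\lambda/4$ of

$$\|\Pi_S\operatorname{diag}(Y_i)\mathbf U_a\|_n=|\hat G^{-1/2}\hat v| .$$

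This proves (B.1).

For the last assertion, use $\Pi_S\mathbf X_a=\mathbf M_a+\Pi_S\mathbf U_a$ and $\|M_a\|/2\le\|\mathbf M_a\|_n\le2\|M_a\|$. ∎

The next lemma is the standard orthogonality argument for statistical queries (Blum et al., 1994; Joshi et al., 2024).

**Lemma 4.** *Let the predictors be independent and identically distributed, with mean zero and variance one, and let $Y=\pm1$. Let $S\subsetneq V$, and suppose that*

$$E\Big|E(Y\mid X)-g(X_S)-\sum_\alpha c_\alpha X^\alpha\Big|\le\delta/2 .$$

*Here $|g|\le1$, $|c_\alpha|\le1$, and every $\alpha\subset V$ in the sum has at least $\ell\ge1$ variables outside $S$. Then (3.1) holds with exponent $\ell$ for $p\ge3s$.*

**Proof.** Fix the positions of $S$, and place $V\setminus S$ by a uniformly random injection into the remaining positions. Let $\pi(\alpha)$ be the resulting position of $\alpha$. Call the model $E(Y\mid X)=g(X_S)$ the null model.

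For a query $\phi$, put $\phi_1(x)=\{\phi(x,1)-\phi(x,-1)\}/2$. The true and null expectations of $\phi$ differ by at most

$$\delta/2+\sum_\alpha|E\{\phi_1(X)X^{\pi(\alpha)}\}| .$$

Each $X^{\pi(\alpha)}$ is uniformly distributed over at least $cp^\ell$ orthonormal functions. By Bessel's inequality, the sum has second moment at most $Cp^{-\ell}$ over the random placement. So the null answer is invalid with probability at most $C\delta^{-2}p^{-\ell}$.

Fix the internal randomness of the procedure, and run it with null answers. Its queries and output then do not depend on $\pi$. Let the oracle give the null answer whenever that answer is valid. The real run agrees with the null run except with probability $Cq\delta^{-2}p^{-\ell}$. The null output contains a given variable of $V\setminus S$ with probability at most $m/(p-s)$. Averaging over $\pi$ completes the proof. ∎

## Appendix C. Proofs of the Main Results

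### Proof of Theorem 1

(i) Regard terms as vectors over the field with two elements. Suppose that the stated family does not span $\mathcal T$. Then some linear functional vanishes on this family but not on $\mathcal T$. Equivalently, there is a set $W$ of variables such that

$$\mathcal O=\{\alpha\in\mathcal T:|\alpha\cap W|\text{ is odd}\}$$

is nonempty and disjoint from the family.

Let $R$ change the signs in $W$. Then $g=\sum_{\mathcal O}\beta_\alpha X^\alpha$, and

$$E(Yg)=\sum_{\mathcal O}\beta_\alpha^2\,\frac{E(YX^\alpha)}{\beta_\alpha}<\frac{\kappa\tau}2\sum_{\mathcal O}\beta_\alpha^2\le\frac\kappa2\|g\|^2 .$$

This contradicts Lemma 1.

(ii) Write $\mathcal B=\{\alpha_1,\dots,\alpha_k\}$. For $b\in(0,1]$, put $f_0=b\sum_i3^{-i}X^{\alpha_i}$. The value of $f_0$ determines every $X^{\alpha_i}$. Since $\mathcal B$ spans $\mathcal T$ and $X_j^2=1$, it determines $X^\alpha$ for every $\alpha\in\mathcal T$.

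As $f_0$ takes finitely many values, there is a smooth, compactly supported $\psi$ with

$$\psi(f_0)=\sum_{\alpha\in\mathcal T\setminus\mathcal B}X^\alpha .$$

Choose $\epsilon>0$ with $\epsilon|\psi|\le1/2$ and $\epsilon|\psi'|\le1/2$. The polynomial $f=f_0+\epsilon\psi(f_0)$ has exactly the terms $\mathcal T$, and $|f|\le1$.

The inverse $\varphi$ of $u\mapsto u+\epsilon\psi(u)$ satisfies $\varphi'\ge2/3$ and $|\varphi(u)-u|\le1/2$. Let $h$ be $\varphi/(2K)$ truncated to $[-1,1]$. The truncation is inactive on $[-K,K]$, where the slope is at least $1/(3K)$. Finally, $h(f)=f_0/(2K)$. Let $Y$ be a sign with this conditional mean. ∎

### Proof of Theorem 2

(i) We have $\operatorname{Var}(YX^\alpha)\le\tau^{-1/2}$. So each block average is within $\lambda/2$ of its mean with probability at least $3/4$. Apply Hoeffding's inequality to the number of inaccurate blocks, and take a union bound over terms. With probability at least $1-1/p$,

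$$|\hat\mu_\alpha-E(YX^\alpha)|\le\lambda/2\qquad\text{for all }|\alpha|\le d .$$

If $\alpha$ contains an inactive variable, changing the sign of that variable shows that $E(YX^\alpha)=0$. Hence $S\subset V$ throughout the search.

By Theorem 1(i), some basis consists of terms with $|E(YX^\alpha)|\ge2\lambda$. If $S\ne V$, then by (2.1) one of these terms has between $1$ and $\ell^*$ variables outside $S$. That term passes the threshold. So PS can stop only at $V$. The operation count is in Section 2.3.

(ii) Choose $\mathcal B$ and $S$ attaining the maxima in (2.1). Every member of $\mathcal B$ either lies in $S$ or has at least $\ell^*$ variables outside $S$. Take the model of Theorem 1(ii), and apply Lemma 4 with $g=E(Y\mid X_S)$. ∎

### Proof of Corollary 1

Let $W=V\setminus S$ be nonempty. Under (H1) or (H3), some term meets $W$ in exactly one variable. The parity of $|\alpha\cap W|$ is additive in $\alpha$, so every basis has a member that meets $W$ in an odd number of variables. Thus $\ell^*\le d-1$ when $d$ is even. This includes the rooted case of (a).

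If (H3) fails, let $W$ be a component without a main effect. Every term meets $W$ in zero or two variables, so $\ell^*=2$.

Under (H1), choose a term $W$ of order $d$ and a variable $j_0\in W$. Consider the terms

$$W,\qquad W\setminus\{j\}\ \ (j\in W,\ j\ne j_0),\qquad\{k\}\ \ (k\in V\setminus W).\tag{C.1}$$

These $s$ terms span all the singletons, so they form a basis. Taking $S=V\setminus W$ shows that its leap is at least $d-1$.

For the last assertion, let $W$ be the given set of $d+1$ variables. Since $d$ is odd, the $d$-subsets of $W$ containing $j$ sum to $\{j\}$. So the $d$-subsets of $W$ and the singletons outside $W$ form a basis, and its leap is $d$. ∎

### Proof of Proposition 1

Let $\chi_1,\dots,\chi_d$ be the products indexed by $\mathcal B$. They are independent uniform signs. Their products over nonempty sets $I\subset\{1,\dots,d\}$ run once through the terms of $\mathcal T$.

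The logit is $L(1/4+\epsilon\sum_i\chi_i)$, where $L(u)=\log\{u/(1-u)\}$. Take a central difference in each $\chi_i$ with $i\in I$. This shows that the coefficient of $\prod_{i\in I}\chi_i$ is $\epsilon^{|I|}$ times an average of $L^{(|I|)}$ over points of $[1/8,3/8]$. On this interval,

$$L^{(k)}(u)=(k-1)!\,\{(1-u)^{-k}-(-u)^{-k}\}$$

has the strict sign $(-1)^{k-1}$. So no coefficient vanishes.

The logit lies in $[-2,-1/2]$, so (C3) holds. For the last assertion, use the basis (C.1) and Lemma 4 with $S=\emptyset$. ∎

### Proof of Theorem 3

We first choose a spanning family $\mathcal B$ and a set $W\subset V$, split into blocks $W_1,\dots,W_\ell$, such that every member of $\mathcal B$ meeting $W$ meets every block.

- In the pairwise case, $W$ is a component without a main effect. Take a spanning tree of $W$, together with all terms outside $W$. The blocks are the two color classes of the tree.
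- Under (H1), take the basis (C.1). One block is $\{j_0\}$. Split the rest of $W$ into $\ell-1$ blocks of size at least two.

Use Theorem 1(ii) or Proposition 1 to obtain a model with $Y=\pm1$ and $E(Y\mid X)=\sum c_\alpha X^\alpha$. The sum is over $\mathcal B$, with an additional term $c_\emptyset=-1/2$ in the logistic case. Give $\alpha$ weight $|c_\alpha|/\rho$ if it meets $W$, and weight $|c_\alpha|$ otherwise. Take the nonconstant coefficients small enough that the weights sum to at most one.

The new predictors are one copy of $V\setminus W$ and $p$ copies of each block. Given $(\xi,\eta)$, choose $\alpha$ at random with these weights, and proceed as follows.

- If no term is chosen, draw $X$ and $Y$ uniformly and independently.
- If $\alpha\cap W=\emptyset$, draw $X$ uniformly and set $Y=\operatorname{sign}(c_\alpha)X^\alpha$.
- Otherwise, draw $X$ uniformly subject to the constraint that, in the $j$th copy of $W_r$, the product over $\alpha\cap W_r$ equals $\xi_{rj}$. Set $Y=\operatorname{sign}(c_\alpha)\,\eta\,X^{\alpha\setminus W}$.

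In every case $X$ is uniform, so it is independent of the choice of $\alpha$. In the last case $X$ determines $\xi$, and the conditional mean of $Y$ is $\rho\operatorname{sign}(c_\alpha)X^\alpha$, with block $W_r$ read in its copy $a_r$.

Averaging over $\alpha$ gives exactly the required model, with active copies $a_1,\dots,a_\ell$. A screened set of size $m$ leaves at most $m$ candidates for each $a_r$. ∎

### Proof of Theorem 4

We first show that, whenever $W=V\setminus S$ is nonempty,

$$\max_{a\in W}D_a(S)\ge3\lambda.\tag{C.2}$$

Suppose that $W$ contains $k\ge1$ variables with main effects. Since $Ew_a=\beta_a$, we have $\sum_W\|w_a\|^2\ge k\beta_{\min}^2$. Also $|W|\le k(1+s_0)$.

Suppose instead that $W$ contains no such variable. By (H2), $A_{ab}=0$ for all $a,b\in W$. Hence each $w_a$, $a\in W$, equals $\sum_{j\in S}\beta_{aj}X_j$, with at least one nonzero coefficient. Thus $\|w_a\|^2\ge\tau\beta_{\min}^2$.

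In both cases the average of $\|w_a\|^2$ over $W$ is at least $\tau\beta_{\min}^2/(1+s_0)$. Lemma 2(a) now gives (C.2).

Call a sequence $a_1,\dots,a_t$ *admissible* if $D_{a_i}(\{a_1,\dots,a_{i-1}\})\ge\lambda/4$ for each $i$. This notion does not depend on the data. By Lemma 2(c), an admissible sequence has length at most $m=16/\lambda^2$. By Lemma 2(b), it has at most $16\Lambda/\lambda^2$ admissible one-step extensions. So there are at most $(1+16\Lambda/\lambda^2)^m$ admissible sequences, including the empty one.

Apply Lemma 3 to the set formed by every admissible sequence, and to every $a$ outside it. By the assumption on $n$, (B.1) holds for all these pairs with probability at least $1-1/p$.

On this event, $\hat D_a(S)\ge\lambda$ implies $D_a(S)\ge\lambda/4$. By induction, the path of RFS is admissible, and so has at most $m$ steps. When RFS stops, (B.1) gives $D_a(S)<3\lambda$ for all $a\notin S$. By (C.2), $V\subset S$. ∎

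### Proof of Theorem 5

(i) By a union bound, the conclusions of Lemma 3 hold for all $|S|\le m$ and all $a\notin S$, with probability at least $1-1/p$. We work on this event.

By Lemma 2(c), each Stage 1 adds at most $16/\lambda^2$ variables. The covariance of $M$ has rank at most $|S|$ and is bounded by $\Sigma$, so $\sum_b\|M_b\|^2\le\Lambda|S|$. A variable added in Stage 2 has $\|M_b\|\ge\lambda/4$. Hence Stage 2 multiplies $|S|$ by at most $1+16\Lambda/\lambda^2$. By induction, $|S|\le m$ throughout.

It remains to show that Stage 2 adds an active variable whenever $W=V\setminus S$ is nonempty. At the end of Stage 1, every $D_a(S)$ is less than $3\lambda$. By Lemma 2(a),

$$\|w_a\|\le\frac{6\lambda\sqrt s}{\kappa\tau}=\frac{\sqrt\tau\,\beta_{\min}}2\qquad(a\in W).$$

In particular, no variable in $W$ has a main effect. By (H3), some $a\in W$ then interacts with a variable in $S$. For this $a$,

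$$w_a=\sum_{j\in S}\beta_{aj}X_j+2\sum_{b\in W}A_{ab}M_b ,$$

and the first sum has norm at least $\sqrt\tau\,\beta_{\min}$. Therefore

$$\sum_{b\in W}|A_{ab}|\,\|M_b\|\ge\sqrt\tau\,\beta_{\min}/4 .$$

Since $1\ge\operatorname{Var}f\ge2\tau^2\|A\|_F^2$, we have $\sum_{b\in W}|A_{ab}|\le\sqrt s/\tau$. So some $b\in W$ satisfies

$$\|M_b\|\ge\frac{\tau^{3/2}\beta_{\min}}{4\sqrt s}\ge3\lambda .$$

By Lemma 3, Stage 2 adds $b$. After $s$ rounds, $V\subset S$.

(ii) Let $W$ be the given component and $S=V\setminus W$. Then $f=f_S+f_W$, where $f_S$ depends only on $X_S$ and every term of $f_W$ is a product of two distinct variables of $W$.

Take $\beta$ small enough that $\operatorname{Var}f\le1$. Let $h(u)$ be $u/K$ truncated to $[-1,1]$, and let $Y=\pm1$. Both $f/\beta$ and $f_S/\beta$ are fixed quadratic polynomials in normal variables, so they have exponential tails. Hence

$$E|h(f)-h(f_S)-f_W/K|\le E(|f|1_{|f|>K})+E(|f_S|1_{|f_S|>K})\le C'e^{-c/\beta}.$$

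Lemma 4 applies with $g=h(f_S)$ and $\ell=2$. ∎
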